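\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Estimating expectations of well-conditioned Gaussian vectors\\ in nearly optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating \(\E(h(X))\), where \(X\) is a centered \(d\)-dimensional Gaussian vector whose covariance matrix \(V\) is given by its entries, and \(h\) is any square-integrable function that can be evaluated in \(O(d)\) time. If the spectrum of \(V\) lies in a known interval \([\lambda,\Lambda]\) with \(\Lambda/\lambda\) bounded, we achieve a mean square error of \(\epsilon^2\var(h(X))\) with \(d^2+d/\epsilon^2\) arithmetic operations, up to logarithmic factors and including all preprocessing. We prove a matching lower bound when \(h\) is a black box. Thus the accuracy of \(d\) independent samples costs about as much as reading \(V\) once, whatever the exponent of matrix multiplication. Our estimator never factors \(V\). It recycles a small pool of samples, and cancels the error due to the pool by extrapolation. For an arbitrary \(V\) and any fixed \(\delta\in(0,1]\), we give a second estimator that uses \(O(d^{1+\delta})\) storage and \(O(d^{1+\delta}/\epsilon^2)+d^{O(1/\delta)}\) time. We also show that, for small \(\epsilon\), a rule with non-negative weights that does not adapt to \(h\), stores \(S\) bits and reads \(T\) entries of \(V\) must satisfy \((T+d^2)S=\Omega(d^3\min(d,\epsilon^{-2}))\).
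\end{abstract}

\section{Introduction}
Many quantities in spatial statistics, finance and machine learning have the form \(m=\E(h(X))\), where \(X\sim N(0,V)\) is a \(d\)-dimensional Gaussian vector and \(h\) is a real-valued Borel function. This paper asks how much time and storage are needed to estimate \(m\). Following \citet{K19}, we suppose that an entry of \(V\) is available in \(O(1)\) time, and that \(h\) can be evaluated in \(O(d)\) time. Our only other assumption on \(h\) is that \(\Sigma^2=\var(h(X))\) is finite. For \(0<\epsilon<1\), we call an estimator \(\hat m\) \emph{\(\epsilon\)-accurate} if
\begin{equation*}
\E((\hat m-m)^2)\le\epsilon^2\Sigma^2 .
\end{equation*}
An average over \(\lceil\epsilon^{-2}\rceil\) independent samples is \(\epsilon\)-accurate. If sampling were free, reading \(V\) and evaluating \(h\) would take a time of order
\begin{equation}\label{eq:benchmark}
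d^2+\frac{d}{\epsilon^2}.
\end{equation}

Known methods are slower than this. The standard one computes a Cholesky factor of \(V\), and takes \(O(d^3+d^2/\epsilon^2)\) time and \(O(d^2)\) storage. \citet{K19} replaces the factorization with a Markov chain that needs \(O(d)\) storage. For a correlation matrix whose eigenvalues are bounded away from \(0\), and under a Lipschitz-type condition on \(h\), his estimator is \(\epsilon\)-accurate in \(O^*(d^2/\epsilon^2)\) time, where \(O^*\) hides logarithmic factors. An unbiased version is given in \citet{K22}. Polynomial approximations of \(\sqrt V\) \citep{Fixman,ChowSaad} also take \(O^*(d^2)\) time per sample when the condition number is bounded. For \(\epsilon=d^{-1/2}\), all these methods take about \(d^3\) time, while \eqref{eq:benchmark} is \(2d^2\). Processing \(d\) samples together lowers the cost to \(d^{\omega+o(1)}\), where \(\omega\) is the exponent of matrix multiplication. A recent preprint gives \(\omega\le9/4\) \citep{OpenAI}, but this route reaches the exponent of \eqref{eq:benchmark} only if \(\omega=2\).

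This paper shows that \eqref{eq:benchmark} can be reached, up to logarithmic factors, for every well-conditioned \(V\). We now describe the estimator. Assume that \(\lambda I\le V\le\Lambda I\), where \(\lambda>0\) and \(\Lambda\) are known, and let \(\kappa=\Lambda/\lambda\). Increasing \(\Lambda\) if necessary, we take \(\kappa\ge2\). Set
\begin{equation}\label{eq:C}
C=V-\frac{\lambda}{4}I-\frac{1}{4\Lambda}V^2 .
\end{equation}
The \emph{pool} is a \(d\times k\) matrix \(Y\) with independent \(N(0,C)\) columns, where \(k\) is small. For \(1\le j\le n\), and \(t\le1\) close to \(1\), let
\begin{equation}\label{eq:X}
X_j(t)=\sqrt t\,Ya_j+(\alpha_tI+\beta_tV)z_j+\gamma_tg_j,
\end{equation}
where
\begin{equation*}
\alpha_t=(1-t)\sqrt{\Lambda/t},\qquad\beta_t=\sqrt{t/(4\Lambda)},\qquad\gamma_t=\sqrt{t\lambda/4-\alpha_t^2}.
\end{equation*}
Here \(a_j\) is uniform on the unit sphere of \(\R^k\), and \(g_j\sim N(0,I)\). The \(z_j\) are the columns of a structured random matrix \(Z\) for which \(VZ\) is cheap to compute, and each of them is \(N(0,I)\). The variables \(Y,Z,a_1,\dots,a_n,g_1,\dots,g_n\) are independent. Every \(X_j(t)\) has distribution \(N(0,V)\), and \(t\) only controls the share of its variance that comes from the pool. We extrapolate to \(t=0\) by setting
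\begin{equation}\label{eq:estimator}
\hat m=\frac1n\sum_{j=1}^n\sum_{i=0}^{r-1}w_i\,h(X_j(t_i)),
\end{equation}
where
\begin{equation}\label{eq:weights}
\theta=\frac1{3\sqrt\kappa},\qquad t_i=1-\frac{i\theta}{r-1},\qquad w_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i}.
\end{equation}

Section~\ref{se:motivation} explains these choices, and Section~\ref{se:batch} constructs \(Z\). Section~\ref{se:mse} shows that, for fixed \(r\) and \(\kappa\), the variance of \(\hat m\) is \(O((n^{-1}+k^{-r})\Sigma^2)\). A pool of \(k\) vectors is therefore worth about \(k^r\) independent samples, without any smoothness assumption on \(h\). Our main result, Theorem~\ref{th:main}, deduces an \(\epsilon\)-accurate estimator with total running time
\begin{equation*}
O^*\Bigl(\sqrt\kappa\,d^2+\kappa^{11/2}\frac{d}{\epsilon^2}\Bigr).
\end{equation*}
This bound uses the algorithm of \citet{Coppersmith} for products with a very thin matrix. With schoolbook products only, the time is \(O^*(d^{o(1)}(d^2+d/\epsilon^2))\) whenever \(\kappa=d^{o(1)}\). Theorem~\ref{th:lower} shows that no algorithm that treats \(h\) as a black box improves on \eqref{eq:benchmark}, even if \(\kappa=3\). Hence \eqref{eq:benchmark} is the complexity of the problem for well-conditioned matrices, up to logarithmic factors.

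Section~\ref{se:storage} turns to storage and drops all assumptions on \(V\). It shows that, for polynomially small \(\epsilon\), almost linear storage is compatible with almost linear time per effective sample. It also shows that averaging methods cannot achieve this when \(\epsilon\ge d^{-1/2}\). In that range, the \(O^*(d^2/\epsilon^2)\) time of \citet{K19} is essentially the best possible for an averaging method that stores \(O^*(d)\) bits. Section~\ref{se:examples} gives examples, and we end with open questions. Our upper bounds count operations in exact arithmetic, and their constants are large. We do not report numerical experiments.

The closest earlier work lowers the cost per sample once a factor of \(V\) has been computed. \citet{DKLS} and \citet{DGM} choose the points so that their products with the factor can be calculated by fast Fourier transforms. Their error bounds depend on the structure of \(h\). In the second paper the points are sliding windows of one random sequence, and the variance can exceed the Monte Carlo variance by a factor of order \(d\). \citet{K23} combines principal components with randomized dimension reduction and gains a factor of order \(d\) under suitable conditions. \citet{VZ} obtain fast random-looking matrices from cryptographic assumptions. For the matrix-vector complexity of a single sample, given the precision matrix, see \citet{Chewi} and \citet{ZS}.

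Several of our tools are classical. Pools of Gaussian variables are recombined in \citet{Wallace} and \citet{Hu}. Extrapolation to an unattainable noise level is the idea behind the SIMEX method of \citet{CookStefanski}. We also use the randomized Hadamard transform of \citet{AilonChazelle}, the randomized orthogonal arrays of \citet{Owen}, and the segment method of \citet{BorodinCook}. The proofs not given in the text can be found in the appendix.

\section{Motivation, notation and basic facts}\label{se:motivation}
There are two cheap sources of Gaussian vectors. The first is a pool: \(Ya\) is Gaussian for every unit vector \(a\), and costs \(O(dk)\) time. But all such vectors lie in one \(k\)-dimensional space, and for a quadratic \(h\) their average is no more accurate than an average over \(k\) samples. The second source is the matrix \(Z\), which yields many nearly uncorrelated vectors with covariance matrix \((\alpha I+\beta V)^2+\gamma^2I\). But \(V\) is generally not of this form, since the polynomial \(x\) is not a sum of squares.

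Equation~\eqref{eq:X} mixes the two sources. By Lemma~\ref{le:identity} below, the covariance matrix of \(X_j(t)\) given \(Y\) is \(V+t(k^{-1}YY^T-C)\). If \(h(x)=x^TAx\), it follows that
\begin{equation*}
\E(h(X_j(t))\mid Y)=m+t\,\tr(A(k^{-1}YY^T-C)).
\end{equation*}
We cannot simulate at \(t=0\). But the error due to the pool is linear in \(t\), and so two values of \(t\) near \(1\) suffice to cancel it. For a general \(h\), we will see that \(r\) values cancel the error in all Hermite degrees below \(2r\), and that the remaining error is small.

Throughout, \(d\ge2\). Arithmetic operations, comparisons, elementary functions, the inverse \(\Phi^{-1}\) of the normal distribution function, and uniform random draws have unit cost. Storage is the number of real numbers held, not counting the read-only matrix \(V\). The notation \(O^*\) hides a factor polynomial in \(\ln(d\kappa/\epsilon)\). We write \(\|\cdot\|\) for the Euclidean norm of a vector or tensor and for the \(L^2\) norm of a function, and \(\|\cdot\|_F\) for the Frobenius norm. For symmetric matrices, \(A\le B\) means that \(B-A\) is positive semi-definite.

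\begin{lemma}\label{le:identity}
We have \(V/2\le C\le V\). For \(1-\theta\le t\le1\), the number \(\gamma_t\) is real and
\begin{equation}\label{eq:identity}
tC+(\alpha_tI+\beta_tV)^2+\gamma_t^2I=V.
\end{equation}
In particular, given \(a_j\), the vector \(X_j(t)\) has distribution \(N(0,V)\).
\end{lemma}
\begin{proof}
For \(\lambda\le x\le\Lambda\), both \(\lambda/4\) and \(x^2/(4\Lambda)\) lie in \([0,x/4]\). This gives the first claim. As \(t\ge2/3\), we have \((1-t)/t\le1/(2\sqrt\kappa)\), which is equivalent to \(\alpha_t^2\le t\lambda/4\). Since \(2\alpha_t\beta_t=1-t\),
\begin{equation*}
(\alpha_tI+\beta_tV)^2+\gamma_t^2I=\frac{t\lambda}{4}I+(1-t)V+\frac{t}{4\Lambda}V^2=V-tC .
\end{equation*}
Given \(a_j\), the three terms of \eqref{eq:X} are independent centered Gaussian vectors whose covariance matrices are the three terms of \eqref{eq:identity}.
\end{proof}

We will use the Hermite expansion \citep[Chapters 2--4]{Janson}. Let \(f\) be square-integrable under \(N(0,I)\). Its component of degree \(l\) is represented by a symmetric tensor \(f_l\) of order \(l\), and \(\sum_{l\ge1}\|f_l\|^2=\var(f)\). If \((G,G')\) is Gaussian, with \(G\sim G'\sim N(0,I)\) and \(\E(GG'^T)=R\), then
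\begin{equation}\label{eq:mehler}
\cov(f(G),f(G'))=\sum_{l\ge1}\langle f_l,R^{\otimes l}f_l\rangle .
\end{equation}
If \(R\) is diagonal, the right-hand side is \(\sum_{\eta\ne0}\hat f(\eta)^2\prod_iR_{ii}^{\eta_i}\), where \(\hat f(\eta)\), \(\eta\in\mathbb N^d\), are the coefficients of \(f\) in the orthonormal Hermite basis.

If \(a\) and \(a'\) are independent and uniform on the unit sphere of \(\R^k\), the odd moments of \(a^Ta'\) vanish and, for \(l\ge r\ge1\),
\begin{equation}\label{eq:moments}
\mu_l:=\E((a^Ta')^{2l})=\prod_{i=0}^{l-1}\frac{2i+1}{2i+k}\le\mu_r\le\Bigl(\frac{2r}{k}\Bigr)^r.
\end{equation}

Finally, an \(n\times\lceil n^{1/6}\rceil\) matrix \(A\) can be multiplied by a \(\lceil n^{1/6}\rceil\times n\) matrix \(B\) with \(n^2(\ln 2n)^{O(1)}\) arithmetic operations. This is due to \citet{Coppersmith}, who allows the exponent \(0.172\); see also \citet{Williams}. For an \(n\times n\) matrix \(M\), the gradient of \(\tr(M^TAB)\) with respect to \(A\) is \(MB^T\). A gradient costs at most a constant times as many operations as the function \citep{BaurStrassen}. Hence the same bound holds for multiplying an \(n\times n\) matrix by an \(n\times\lceil n^{1/6}\rceil\) matrix. We call both operations \emph{thin products}.

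\section{A batch of nearly uncorrelated Gaussian vectors}\label{se:batch}
Assume for now that \(d\) is a power of \(2\). Let \(U=DH\), where \(H\) is the orthogonal Walsh--Hadamard matrix of size \(d\), and \(D\) is diagonal with independent uniform signs. For a function \(\psi\) on \(\R^d\) or on its unit sphere, let \(\Pi\psi\) be the average of \(\psi\) over the \(2^d\) sign changes of the coordinates. We begin with a lemma on spherical harmonics.

\begin{lemma}\label{le:harmonic}
If \(\phi\) is a sum of spherical harmonics of degrees \(1,\dots,L\), then
\begin{equation*}
\E(\|\Pi(\phi\circ U)\|^2)\le\frac{2L}{d}\|\phi\|^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Orthogonal maps preserve each space of spherical harmonics, and these spaces are mutually orthogonal. We may thus assume that \(\phi\) has a single degree \(l\). The case \(l=1\) is clear because \(\Pi(\phi\circ U)=0\), so let \(l\ge2\). Then \(\phi(u)=\langle A,u^{\otimes l}\rangle\) for a symmetric traceless tensor \(A\), and \(\|\phi\|^2=c\|A\|^2\), where \(c\) depends only on \(l\) and \(d\) \citep[Chapter 5]{ABR}.

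Let \(u_1,\dots,u_d\) be the columns of \(U\). The tensor of \(\phi\circ U\) has entries \(A(u_{i_1},\dots,u_{i_l})\). The operator \(\Pi\) keeps the entries in which every index occurs an even number of times, and sets the others to \(0\). In an entry that is kept, \(i_1\) equals one of the other \(l-1\) indices. By symmetry of \(A\),
\begin{equation*}
\|\Pi(\phi\circ U)\|^2\le c(l-1)\sum_{i=1}^d\|A(u_i,u_i,\cdot)\|^2 .
\end{equation*}
The coordinates of \(u_i\) are independent and uniform in \(\{\pm d^{-1/2}\}\). Hence, for a symmetric traceless matrix \(B\), we have \(\E((u_i^TBu_i)^2)=2d^{-2}\sum_{a\ne b}B_{ab}^2\le2d^{-2}\|B\|_F^2\). Apply this to the matrices obtained by fixing the last \(l-2\) indices of \(A\) in the standard basis. This gives \(\E(\|A(u_i,u_i,\cdot)\|^2)\le2d^{-2}\|A\|^2\), and the lemma follows.
\end{proof}

Let \(n=2^\nu\), with \(2\le n\le d\), and let \(K=8(\nu+2)\). We identify \(\{1,\dots,n\}\) with \(\F_2^\nu\). For \(1\le i\le d\) and \(1\le l\le K\), let \(G_{il}\) be standard Gaussian and let \(b_{il}\) be uniform in \(\F_2^\nu\). For each \(j\), let \(\chi_j\) be distributed as the norm of a \(N(0,I)\) vector. All these variables are independent of each other and of \(U\). Define the vectors \(\zeta_j\) and the columns \(z_j\) of \(Z\) by
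\begin{equation}\label{eq:Z}
(\zeta_j)_i=\frac1{\sqrt K}\sum_{l=1}^K(-1)^{b_{il}\cdot j}G_{il},\qquad z_j=\chi_j\frac{U\zeta_j}{\|\zeta_j\|}.
\end{equation}
If \(d\) is not a power of \(2\), we use the next power of \(2\) and keep the first \(d\) rows of \(Z\).

\begin{lemma}\label{le:batch}
Each \(z_j\) has distribution \(N(0,I)\). If \(\omega_1,\dots,\omega_n\) are independent and identically distributed, independent of \(Z\), and \(f(z_1,\omega_1)\) is square-integrable, then
\begin{equation}\label{eq:batch}
\var\Bigl(\frac1n\sum_{j=1}^nf(z_j,\omega_j)\Bigr)\le\frac3n\var(f(z_1,\omega_1)).
\end{equation}
If the entries of a \(d\times d\) matrix \(A\) are available in \(O(1)\) time, then \(Z\) and \(AZ\) can be computed in \(O(d^2\ln d)\) time and \(O(dn)\) storage.
\end{lemma}
\begin{proof}
We may assume that \(d\) is a power of \(2\). Given \(U\) and the \(b_{il}\), the vector \(\zeta_j\) is \(N(0,I)\), and hence so is \(z_j\). Assume that \(f(z_1,\omega_1)\) is centered with variance \(1\). For a unit vector \(u\), let \(\phi(u)=\E(f(\chi_1u,\omega_1))\). Then \(\phi\) has mean \(0\) on the sphere and \(\|\phi\|\le1\). Let \(\psi(x)=\phi(Ux/\|x\|)\). For \(j\ne j'\), the covariance of \(f(z_j,\omega_j)\) and \(f(z_{j'},\omega_{j'})\) is \(\E(\psi(\zeta_j)\psi(\zeta_{j'}))\). To prove \eqref{eq:batch}, it is enough to bound this by \(2/n\).

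Given the \(b_{il}\), the pair \((\zeta_j,\zeta_{j'})\) is Gaussian with a diagonal cross-covariance matrix, whose entries are \(K^{-1}\sum_l(-1)^{b_{il}\cdot(j+j')}\). These entries are independent copies of an average \(\rho\) of \(K\) independent uniform signs. By \eqref{eq:mehler},
\begin{equation*}
\E(\psi(\zeta_j)\psi(\zeta_{j'})\mid U)=Q(\psi):=\sum_{\eta\ne0}\tau_\eta\hat\psi(\eta)^2,\qquad\tau_\eta=\prod_{i=1}^d\E(\rho^{\eta_i}).
\end{equation*}
We have \(\tau_\eta=0\) unless all the \(\eta_i\) are even, and \(0\le\tau_\eta\le\E(\rho^2)=1/K\) for \(\eta\ne0\). For even \(l\ge2\), Hoeffding's inequality gives
\begin{equation*}
\E(\rho^l)\le2^{-l}+2e^{-K/8}\le\max(2^{1-l},4e^{-K/8})\le\max(2^{-l/2},1/n).
\end{equation*}
Hence \(\tau_\eta\le1/n\) whenever \(\sum_i\eta_i>2\nu\).

Write \(\phi=\phi'+\phi''\), where \(\phi'\) collects the spherical harmonics of degrees \(1,\dots,2\nu\), and let \(\psi=\psi'+\psi''\) be the corresponding decomposition. On any sphere centered at \(0\), a polynomial of degree at most \(2\nu\) is a sum of harmonics of degrees at most \(2\nu\). So \(\psi''\) is orthogonal to all such polynomials, and \(Q(\psi'')\le\|\phi''\|^2/n\). Also, \(\Pi\) is the projection on the Hermite polynomials for which all the \(\eta_i\) are even. Thus \(Q(\psi')\le\|\Pi\psi'\|^2/K\) and, by Lemma~\ref{le:harmonic},
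\begin{equation*}
\E(Q(\psi'))\le\frac{4\nu}{Kd}\|\phi'\|^2\le\frac{\|\phi'\|^2}{n}.
\end{equation*}
As \(Q\) is positive semi-definite, \(\E(Q(\psi))\le2\E(Q(\psi'))+2\E(Q(\psi''))\le2/n\).

We now bound the cost. For \(v\in\R^d\), the sequence \((v^T\zeta_j)_j\) is the unnormalized Walsh--Hadamard transform of the array whose entry \(b\) is \(K^{-1/2}\sum_{(i,l):\,b_{il}=b}v_iG_{il}\). It can thus be computed in \(O(dK+n\ln n)\) time. Taking for \(v\) the standard basis vectors gives the \(\zeta_j\) and their norms. Now take for \(v^T\) the successive rows of \(AU\), each of which costs \(O(d\ln d)\), and rescale the columns of the result. This gives \(AZ\), and the case \(A=I\) gives \(Z\). The storage is \(O(dn+dK)=O(dn)\).
\end{proof}

Note that \(VZ\) has no special structure. So Lemma~\ref{le:batch} cannot be iterated to calculate a polynomial in \(V\) times \(Z\), and by itself it gives no samples from \(N(0,V)\) unless a factor of \(V\) is known.

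\section{Bounding the error and the running time}\label{se:mse}
This section assumes that \(\lambda I\le V\le\Lambda I\), with \(\kappa=\Lambda/\lambda\ge2\). For \(1-\theta\le t\le1\), let
\begin{equation*}
F(t)=\E(h(X_1(t))\mid Y)-m
\end{equation*}
be the error due to the pool. The next lemma describes exactly how it depends on \(t\).

\begin{lemma}\label{le:pool}
There are numbers \(c_l\ge0\), with \(\sum_{l\ge1}c_l\le\Sigma^2\), such that, for all \(t,t'\in[1-\theta,1]\),
\begin{equation*}
\E(F(t)F(t'))=\sum_{l\ge1}c_l\,\mu_l\,(tt')^l .
\end{equation*}
\end{lemma}
\begin{proof}
Let \(X=X_1(t)\). Construct \(X'\) via \eqref{eq:X} with parameter \(t'\), the same pool \(Y\), and an independent copy \((a',z',g')\) of \((a_1,z_1,g_1)\). Then \(X\) and \(X'\) are independent given \(Y\), and so
\begin{equation*}
\E(F(t)F(t'))=\E((h(X)-m)(h(X')-m)).
\end{equation*}
We now condition on \(a_1\) and \(a'\) instead of \(Y\). The pair \((X,X')\) is then Gaussian. Both marginals are \(N(0,V)\) by Lemma~\ref{le:identity}, and the cross-covariance matrix is \(\sqrt{tt'}\,(a_1^Ta')\,C\). Let \(f(x)=h(V^{1/2}x)\) and \(R=V^{-1/2}CV^{-1/2}\). By \eqref{eq:mehler},
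\begin{equation*}
\E((h(X)-m)(h(X')-m)\mid a_1,a')=\sum_{l\ge1}(tt')^{l/2}(a_1^Ta')^l\langle f_l,R^{\otimes l}f_l\rangle .
\end{equation*}
Since \(0\le R\le I\), the inner product lies in \([0,\|f_l\|^2]\), and we can take expectations term by term. The odd terms vanish. The lemma follows with \(c_l=\langle f_{2l},R^{\otimes2l}f_{2l}\rangle\).
\end{proof}

\begin{lemma}\label{le:weights}
For \(r\ge2\), the weights in \eqref{eq:weights} satisfy \(\sum_iw_i=1\) and \(\sum_iw_it_i^l=0\) for \(1\le l<r\). Moreover, \(W=\sum_i|w_i|\) satisfies \(W^2\le(270\kappa)^{r-1}\).
\end{lemma}
\begin{proof}
The \(w_i\) are the values at \(0\) of the Lagrange basis polynomials for the nodes \(t_i\), which gives the identities. As \(0<t_l\le1\) and \(|t_l-t_i|=\theta|l-i|/(r-1)\),
\begin{equation*}
W\le\Bigl(\frac{r-1}{\theta}\Bigr)^{r-1}\sum_{i=0}^{r-1}\frac1{i!\,(r-1-i)!}=\frac{(2(r-1)/\theta)^{r-1}}{(r-1)!}\le\Bigl(\frac{2e}{\theta}\Bigr)^{r-1}.
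\end{equation*}
Finally, \((2e/\theta)^2=36e^2\kappa\le270\kappa\).
\end{proof}

\begin{theorem}\label{th:variance}
Let \(r\ge2\) and \(k\ge2\), and let \(n\in[2,d]\) be a power of \(2\). The estimator \eqref{eq:estimator} is unbiased, and
\begin{equation}\label{eq:variance}
\var(\hat m)\le(270\kappa)^{r-1}\Bigl(\frac3n+\Bigl(\frac{2r}{k}\Bigr)^r\Bigr)\Sigma^2 .
\end{equation}
\end{theorem}
\begin{proof}
Each \(X_j(t_i)\) is \(N(0,V)\) and \(\sum_iw_i=1\), so \(\E(\hat m)=m\). We have \(\E(\hat m\mid Y)-m=\sum_iw_iF(t_i)\). By Lemmas~\ref{le:pool} and~\ref{le:weights} and by \eqref{eq:moments},
\begin{equation*}
\var(\E(\hat m\mid Y))=\sum_{l\ge r}c_l\mu_l\Bigl(\sum_iw_it_i^l\Bigr)^2\le W^2\Bigl(\frac{2r}{k}\Bigr)^r\Sigma^2 .
\end{equation*}
Given \(Y\), the sum \(\sum_iw_ih(X_j(t_i))\) is a function of \(z_j\) and \(\omega_j=(a_j,g_j)\), and this function does not depend on \(j\). By Lemma~\ref{le:batch} and the triangle inequality,
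\begin{equation*}
\E(\var(\hat m\mid Y))\le\frac3n\var\Bigl(\sum_iw_ih(X_1(t_i))\Bigr)\le\frac3nW^2\Sigma^2 .
\end{equation*}
Adding the two bounds gives \eqref{eq:variance}.
\end{proof}

It remains to generate the pool. We use a polynomial approximation of \(\sqrt C\) from below. The approximate pool then has a bounded density with respect to the exact one, which allows us to handle unbounded functions \(h\).

\begin{lemma}\label{le:poly}
For \(0<\xi\le1/2\), there is a polynomial \(P\) of degree \(J=O(\sqrt\kappa\ln(\kappa/\xi))\) such that \((1-\xi)C\le P(V)^2\le C\). Its Chebyshev coefficients on \([\lambda,\Lambda]\) can be computed in \(O(J\ln J)\) time. The density of \(N(0,P(V)^2)\) with respect to \(N(0,C)\) is at most \((1-\xi)^{-d/2}\).
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume that \(\lambda I\le V\le\Lambda I\), where \(\lambda>0\) and \(\Lambda\) are known and \(\kappa=\Lambda/\lambda\ge2\). For every square-integrable \(h\) that can be evaluated in \(O(d)\) time, an \(\epsilon\)-accurate estimator of \(m\) can be computed within each of the following bounds:
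\begin{enumerate}
\item[(i)] \(O^*(\sqrt\kappa\,d^2+\kappa^{11/2}d/\epsilon^2)\) time;
\item[(ii)] \(O^*(\sqrt\kappa\,d^2+\kappa^{11/2}d^2/(n\epsilon^2))\) time and \(O^*(dn+\sqrt\kappa)\) storage, where \(n\in[2,d]\) is any power of \(2\);
\item[(iii)] \(O^*(e^{c\sqrt{\ln d\,\ln\kappa}}(d^2+d/\epsilon^2))\) time with schoolbook matrix products only, provided that \(\kappa\le d\). Here \(c\) is an absolute constant.
\end{enumerate}
The evaluation points and their weights do not depend on \(h\).
\end{theorem}
\begin{proof}
Fix \(r\), \(k\) and \(n\). Write the right-hand side of \eqref{eq:variance} as \(v\Sigma^2\), and let \(B=\lceil2v/\epsilon^2\rceil\). The average of \(B\) independent copies of \(\hat m\) has mean square error at most \(\epsilon^2\Sigma^2/2\). In each copy, replace the pool with \(P(V)\Gamma\), where \(\Gamma\) is a \(d\times k\) matrix of independent standard Gaussian variables and \(P\) is given by Lemma~\ref{le:poly} with \(\xi=1/(2dkB)\). The new joint distribution of all the random inputs has density at most \((1-\xi)^{-dkB/2}\le2\) with respect to the old one. So the resulting estimator is \(\epsilon\)-accurate.

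Each copy needs the following operations.
\begin{itemize}
\item Calculating \(Y=P(V)\Gamma\) by the three-term Chebyshev recurrence takes \(O(J)\) products of \(V\) with a \(d\times k\) matrix.
\item Calculating \(Ya_1,\dots,Ya_n\) is one product of a \(d\times k\) matrix with a \(k\times n\) matrix.
\item Calculating \(Z\) and \(VZ\) takes \(O(d^2\ln d)\) time, by Lemma~\ref{le:batch}.
\item Forming the \(rn\) points and evaluating \(h\) takes \(O(rnd)\) time.
\end{itemize}

For (ii), take \(r=6\) and \(k=\lceil n^{1/6}\rceil\). Then \(v=O(\kappa^5/n)\) and \(B=O(1+\kappa^5/(n\epsilon^2))\). Cut \(V\) into \(n\times n\) blocks, padding with zeros if needed. A product of the first kind becomes \(\lceil d/n\rceil^2\) thin products, and a product of the second kind becomes \(\lceil d/n\rceil\) thin products. Each thin product takes \(O^*(n^2)\) time and storage. Thus one copy takes \(O^*(\sqrt\kappa\,d^2)\) time and \(O^*(dn+\sqrt\kappa)\) storage, which proves (ii). Choosing \(n>d/2\) gives (i).

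For (iii), let \(\ell=\sqrt{\ln d\,\ln\kappa}\), so that \(\kappa\le e^\ell\). Take \(n>d/2\), \(r=1+\lceil\sqrt{\ln d/\ln\kappa}\rceil\) and \(k=\lceil2rd^{1/r}\rceil\). Then \((2r/k)^r\le1/d\), and \(r\), \(k\) and \((270\kappa)^{r-1}\) are all \(e^{O(\ell)}\). Hence \(B\le1+e^{O(\ell)}/(d\epsilon^2)\). With schoolbook products, one copy takes \(O^*(\sqrt\kappa\,d^2k+rd^2)=O^*(e^{O(\ell)}d^2)\) time.
\end{proof}

\subsection{Tightness of the time bound}
Call \(V\) \emph{admissible} if its diagonal entries are \(1\) and \(I/2\le V\le3I/2\). The following bound applies to arbitrary adaptive randomized algorithms that access \(h\) only through its values. It does not charge for any other computation.

\begin{theorem}\label{th:lower}
There are absolute constants \(c>0\) and \(d_0\) such that the following holds for \(d\ge d_0\) and \(\epsilon\le2^{-11}\). Assume that an algorithm reads at most \(T\) entries of \(V\), evaluates \(h\) at most \(N\) times, and is \(\epsilon\)-accurate for every admissible \(V\) and every bounded Borel function \(h\). Then
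\begin{equation*}
T+dN\ge c\Bigl(d^2+\frac d{\epsilon^2}\Bigr).
\end{equation*}
\end{theorem}

Thus, if \(h\) is a black box and each call costs \(\Theta(d)\), Theorem~\ref{th:main}(i) is optimal for bounded \(\kappa\ge3\), up to logarithmic factors.

\section{The case of limited storage}\label{se:storage}
Theorem~\ref{th:main} uses about \(d^2\) storage to reach almost linear time per effective sample. We now show that almost linear storage is enough when \(\epsilon\) is sufficiently small. In this section, \(V\) is any positive semi-definite matrix. We again cancel the low-degree part of the error due to the pool, but this time by using many dependent pools.

\begin{lemma}\label{le:cholesky}
There is a \(d\times d\) matrix \(A\) with \(AA^T=V\) such that, for any \(d\times k\) matrix \(\Gamma\), the product \(A\Gamma\) can be computed in \(O(d^4+d^2k)\) time and \(O(dk)\) storage.
\end{lemma}
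\begin{proof}
Let \(A\) be the Cholesky factor of \(V\), with a zero column at each zero pivot. Its \(i\)-th column can be computed without the other ones. Let \(L=\{1,\dots,i-1\}\). The system \(V_{L,L}\,x=V_{L,i}\) is consistent because \(V\) is positive semi-definite. The conjugate gradient method started at \(0\) stays in the range of \(V_{L,L}\), and solves the system in at most \(d\) iterations \citep[Section 11.3]{GVL}. This takes \(O(d^3)\) time and \(O(d)\) storage. Let \(v=V_{\cdot,i}-V_{\cdot,L}\,x\). The \(i\)-th column of \(A\) is \(v/\sqrt{v_i}\) if \(v_i>0\), and \(0\) otherwise. We add its product with the \(i\)-th row of \(\Gamma\) to the result, and then discard it.
\end{proof}

The pools come from a randomized orthogonal array \citep{Owen}. Let \(D\) and \(s\) be positive integers, and let \(p\ge\max(D,2s)\) be a prime. For \(1\le i\le D\), draw \(u_i\) uniformly in \(\F_p\setminus\{0\}\) and \(v_i\) uniformly in \(\F_p\). For each of the \(p^s\) polynomials \(\pi\) over \(\F_p\) of degree less than \(s\), define \(\Gamma^\pi\in\R^D\) by
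\begin{equation*}
\Gamma^\pi_i=\Phi^{-1}\Bigl(\frac{((u_i\pi(i)+v_i)\bmod p)+U_{\pi,i}}{p}\Bigr),
\end{equation*}
where \(U_{\pi,i}\) is uniform on \((0,1)\). All the draws are independent. Each \(\Gamma^\pi\) is \(N(0,I)\), and these vectors can be generated one after the other with \(O(D+s)\) storage.

\begin{lemma}\label{le:array}
Let \(G\) be square-integrable under \(N(0,I)\) on \(\R^D\). The variance of \(p^{-s}\sum_\pi G(\Gamma^\pi)\) is at most \(2p^{-s}\|G\|^2\). If \(G\) is a polynomial of degree at most \(s\), it is at most \(8\cdot3^sD\sqrt{s/p}\;p^{-s}\|G\|^2\).
\end{lemma}

\begin{theorem}\label{th:storage}
Let \(V\) be positive semi-definite, let \(r\) be an integer with \(3\le r\le3+\log_2d\), and let \(k=\lceil2rd^{3/r}\rceil\). There is an unbiased \(\epsilon\)-accurate estimator of \(m\) that uses \(O(dk)\) storage and \(O(dk/\epsilon^2)+d^{O(r)}\) time. It is an equally weighted average of \(h\) over points with distribution \(N(0,V)\).
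\end{theorem}
\begin{proof}
Set \(D=dk\) and \(s=2r\). Let \(p\) be the smallest prime such that \(8\cdot3^sD\sqrt{s/p}\le d^{-3}\). Then \(p\ge\max(D,2s)\) and \(p=d^{O(1)}\). View each \(\Gamma^\pi\) as a \(d\times k\) matrix. For each \(\pi\) in turn, compute \(A\Gamma^\pi\) via Lemma~\ref{le:cholesky}, and evaluate \(h(A\Gamma^\pi a)\) for \(d^3\) new independent uniform unit vectors \(a\in\R^k\). Let \(\tilde m\) be the average of these \(N_0=p^sd^3\) values. It is unbiased, and is computed in \(O(N_0dk)\) time and \(O(dk)\) storage.

Write \(h(Ax)-m=f'(x)+f''(x)\), where \(f'\) collects the Hermite components of degree less than \(2r\). Let \(G'(\Gamma)\) and \(G''(\Gamma)\) be the means over \(a\) of \(f'(\Gamma a)\) and \(f''(\Gamma a)\). Then \(G'\) is a polynomial of degree less than \(s\), and \(\|G'\|\le\Sigma\). For a standard Gaussian matrix \(\Gamma\) and fixed unit vectors \(a\) and \(a'\), the cross-covariance matrix of \(\Gamma a\) and \(\Gamma a'\) is \((a^Ta')I\). So \eqref{eq:mehler} and \eqref{eq:moments} give \(\|G''\|^2\le\mu_r\Sigma^2\le d^{-3}\Sigma^2\).

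Given all the \(\Gamma^\pi\), the mean of \(\tilde m-m\) is \(p^{-s}\sum_\pi(G'+G'')(\Gamma^\pi)\). By Lemma~\ref{le:array}, the averages of \(G'\) and \(G''\) have variances at most \(\Sigma^2/N_0\) and \(2\Sigma^2/N_0\), so their sum has variance at most \(6\Sigma^2/N_0\). The \(N_0\) values of \(h\) are independent given the \(\Gamma^\pi\), so the expected conditional variance of \(\tilde m\) is at most \(\Sigma^2/N_0\). Hence \(\var(\tilde m)\le7\Sigma^2/N_0\). We average \(\lceil7/(N_0\epsilon^2)\rceil\) independent copies of \(\tilde m\). Since \(N_0=d^{O(r)}\), the theorem follows.
\end{proof}

For fixed \(\delta\in(0,1]\) and large \(d\), the choice \(r=\lceil3/\delta\rceil\) gives \(O(d^{1+\delta})\) storage and \(O(d^{1+\delta}/\epsilon^2)+d^{O(1/\delta)}\) time. The choice \(r=\lceil\log_2d\rceil\) gives \(O(d\ln d)\) storage and \(O(d\ln d/\epsilon^2)+d^{O(\ln d)}\) time.

\subsection{A lower bound for averaging rules}
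\begin{definition}
An averaging rule is a randomized procedure that reads entries of \(V\), has no access to \(h\), and writes finitely many pairs \((w_j,x_j)\in[0,\infty)\times\R^d\) on a write-only output. Its estimate of \(m\) is \(\sum_jw_jh(x_j)\). The rule may consult its random seed freely. It stores \(S\) bits if, just before each read, its memory is in one of at most \(2^S\) states.
\end{definition}

\begin{theorem}\label{th:tradeoff}
There are absolute constants \(c>0\) and \(d_0\) such that the following holds for \(d\ge d_0\) and \(\epsilon\le2^{-11}\). Assume that an averaging rule stores \(S\ge1\) bits, makes at most \(T\) reads, and is \(\epsilon\)-accurate for every admissible \(V\) and every bounded Lipschitz function \(h\). Then
\begin{equation*}
(T+d^2)S\ge c\,d^3\min(d,\epsilon^{-2}).
\end{equation*}
\end{theorem}

If a rule stores \(O(d)\) numbers of \(O(\ln d)\) bits each and \(\epsilon\ge d^{-1/2}\), it follows that \(T+d^2=\Omega(d^2/(\epsilon^2\ln d))\). Up to logarithmic factors, this is the running time in \citet{K19}. For bounded \(\kappa\), Theorem~\ref{th:main}(ii) lies on the same time-storage curve. These two statements do not form a tight tradeoff in a single model, though. Theorem~\ref{th:tradeoff} counts bits and requires non-negative weights, whereas Theorem~\ref{th:main} counts real numbers and uses signed weights.

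\section{Examples}\label{se:examples}
\subsection{Comparison with other methods}
Table~\ref{tab:compare} compares the methods for bounded \(\kappa\). The simplest case of \eqref{eq:estimator} already improves the dependence on \(\epsilon\). Let \(\epsilon\ge d^{-1/2}\), and take \(r=2\), \(n\) of order \(\epsilon^{-2}\), and \(k=\lceil\sqrt n\rceil\). Then \(B=O(1)\) in the proof of Theorem~\ref{th:main}, and the time with schoolbook products is \(O^*(d^2/\epsilon)\) instead of \(O^*(d^2/\epsilon^2)\).

\begin{table}[ht]
\centering
\caption{Total time needed for \(\epsilon\)-accuracy when \(\kappa\) is bounded. Logarithmic factors are omitted, as are \(d^{o(1)}\) factors in the third row.}
\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\hline
Method & Time & Time for \(\epsilon=d^{-1/2}\)\\
\hline
Cholesky factorization & \(d^3+d^2/\epsilon^2\) & \(d^3\)\\
Markov chain or polynomial sampler & \(d^2/\epsilon^2\) & \(d^3\)\\
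Fast square matrix products & \(d^\omega+d^{\omega-1}/\epsilon^2\) & \(d^\omega\)\\
Theorem~\ref{th:main}(iii) & \(d^{o(1)}(d^2+d/\epsilon^2)\) & \(d^{2+o(1)}\)\\
Theorem~\ref{th:main}(i) & \(d^2+d/\epsilon^2\) & \(d^2\)\\
Black-box lower bound & \(d^2+d/\epsilon^2\) & \(d^2\)\\
\hline
\end{tabular}
\end{table}

\subsection{Factor models}
Covariance matrices of asset returns often have large eigenvalues caused by common factors. Assume that \(V=V_0+AA^T\), where \(A\) has at most \(d\) columns, the entries of \(V_0\) and \(A\) are available, and \(\lambda I\le V_0\le\Lambda I\). Then Theorem~\ref{th:main} holds with \(\kappa=\Lambda/\lambda\), however large \(A\) is. To see this, pad \(A\) with zero columns and apply Lemma~\ref{le:batch} in dimension \(2d\) to the block-diagonal matrix with blocks \(V_0\) and \(A\). This gives pairs \((z_j,z_j')\), together with \(V_0z_j\) and \(Az_j'\). Use \(V_0\) in \eqref{eq:C} and \eqref{eq:X}, and add \(Az_j'\) to \(X_j(t)\). The points are \(N(0,V)\), and we still have \(0\le C\le V\). The proofs in Section~\ref{se:mse} then apply without change.

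\subsection{Maxima and multivariate normal probabilities}
Let \(V\) be a correlation matrix. If \(h(x)=\max_ix_i\), then \(\Sigma\le1\) by the Gaussian Poincar\'e inequality. If \(h\) is the indicator function of a box, then \(\Sigma\le1/2\). In both cases Theorems~\ref{th:main} and~\ref{th:storage} give a root mean square error of at most \(\epsilon\), with no condition on the position of the box. In the temperature example of \citet{K19}, the sites fill a fixed square and \(\kappa\) is of order \(d\). Theorem~\ref{th:main} brings no gain there, but Theorem~\ref{th:storage} applies.

\section{Conclusion}
For a well-conditioned covariance matrix and a black-box function, the time needed to estimate a Gaussian expectation with standardized error \(\epsilon\) is \(d^2+d/\epsilon^2\), up to logarithmic factors. Neither a factorization nor a product of two \(d\times d\) matrices is required. For an arbitrary covariance matrix and polynomially small \(\epsilon\), both the storage and the time per effective sample can be made \(O(d^{1+\delta})\). Two questions remain open. We do not know whether the factor \(\kappa^{11/2}\) can be removed from Theorem~\ref{th:main}, nor what the best time-storage tradeoff is when signed weights are allowed.

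\appendix
\section{Proof of Lemma~\ref{le:poly}}
Let \(q(x)=x-\lambda/4-x^2/(4\Lambda)\), so that \(C=q(V)\). We have \(q(x)=(x-x_1)(x_2-x)/(4\Lambda)\), where \(x_2=2\Lambda+\sqrt{4\Lambda^2-\lambda\Lambda}\in[3\Lambda,4\Lambda]\) and \(x_1=\lambda\Lambda/x_2\le\lambda/3\). Consider the closed ellipse with foci \(\lambda\) and \(\Lambda\) whose major axis is \([\lambda/2,\Lambda+\lambda/2]\). On this ellipse, \(x-x_1\) and \(x_2-x\) have positive real parts. Hence \(\sqrt q\) is analytic there, and its modulus is at most \(M=O(\sqrt\Lambda)\). The Bernstein parameter \(\varrho\) of the ellipse satisfies \((\varrho+\varrho^{-1})/2=1+1/(\kappa-1)\), and so \(\varrho\ge1+\kappa^{-1/2}\).

The Chebyshev interpolant \(P_0\) of degree \(J\) approximates \(\sqrt q\) on \([\lambda,\Lambda]\) within \(4M\varrho^{-J}/(\varrho-1)\) \citep[Theorem 8.2]{Trefethen}, and its coefficients are given by a fast cosine transform. As \(q\ge\lambda/2\) on \([\lambda,\Lambda]\), some \(J=O(\sqrt\kappa\ln(\kappa/\xi))\) ensures that \(|P_0/\sqrt q-1|\le\xi/4\) on this interval. Then \(P=(1-\xi/4)P_0\) satisfies \(1-\xi\le(1-\xi/4)^4\le P^2/q\le1\) there. Finally, the ratio of the two Gaussian densities at \(x\) is
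\begin{equation*}
\Bigl(\frac{\det C}{\det P(V)^2}\Bigr)^{1/2}\exp\Bigl(-\frac12x^T(P(V)^{-2}-C^{-1})x\Bigr)\le(1-\xi)^{-d/2}.
\end{equation*}
\qed

\section{Proof of Lemma~\ref{le:array}}
Split \(\R\) into \(p\) intervals of equal Gaussian measure, indexed by \(\F_p\). Let \(E_i\) be the operator that averages a function over the interval containing its \(i\)-th argument, and let \(\bar G=E_1\cdots E_DG\). We also view \(\bar G\) as a function on \(\F_p^D\). Given the \(u_i\) and \(v_i\), the vectors \(\Gamma^\pi\) are independent. Hence
\begin{equation}\label{eq:arraysplit}
\var\Bigl(p^{-s}\sum_\pi G(\Gamma^\pi)\Bigr)=p^{-s}\|G-\bar G\|^2+\var\Bigl(p^{-s}\sum_\pi\bar G(\Gamma^\pi)\Bigr).
\end{equation}
Expand \(\bar G(x)=\sum_{y\in\F_p^D}c_y\,\mathbf e(y\cdot x)\), where \(\mathbf e\) is a non-trivial additive character of \(\F_p\). Averaging over \(\pi\) turns \(\mathbf e(y\cdot x)\) into \(\mathbf e(y\cdot v)\) if
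\begin{equation}\label{eq:dual}
\sum_{i=1}^Du_iy_i\,i^l=0\quad\text{for }0\le l<s,
\end{equation}
and into \(0\) otherwise. Since \(v\) is uniform, the last term of \eqref{eq:arraysplit} is the sum over \(y\ne0\) of \(|c_y|^2\) times the probability of \eqref{eq:dual}. Any set of at most \(s\) columns of the Vandermonde matrix \((i^l)\) is linearly independent. So the probability is \(0\) if \(y\) has at most \(s\) non-zero coordinates. Otherwise \eqref{eq:dual} determines \(s\) of the \(u_i\) from the others, and the probability is at most \((p-1)^{-s}\le2p^{-s}\). As \(\|G-\bar G\|^2+\|\bar G\|^2=\|G\|^2\), this proves the first claim.

Assume now that \(G\) is a polynomial of degree at most \(s\). Then \(G\) and \(\bar G\) are sums of functions of at most \(s\) coordinates, and the last term of \eqref{eq:arraysplit} vanishes. The \(E_i\) are commuting orthogonal projections, and so \(\|G-\bar G\|^2\le\sum_i\|G-E_iG\|^2\). By conditioning on the other coordinates, it is enough to show that
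\begin{equation}\label{eq:onedim}
\|g-E_1g\|^2\le8\cdot3^s\sqrt{s/p}
\end{equation}
for a polynomial \(g\) in one variable, of degree at most \(s\), with \(\|g\|=1\).

For \(M>0\), let \(g_M=\max(-M,\min(M,g))\). By hypercontractivity \citep[Chapter 5]{Janson}, the fourth moment of \(g\) is at most \(9^s\). Hence \(\|g-g_M\|^2\le9^s/M^2\). As \(g\) has at most \(s\) monotone pieces, the oscillations of \(g_M\) on the \(p\) intervals sum to at most \(2Ms\). Each oscillation is at most \(2M\), and so \(\|g_M-E_1g_M\|^2\le4M^2s/p\). It follows that \(\|g-E_1g\|^2\le8M^2s/p+2\cdot9^s/M^2\). Minimizing over \(M\) gives \eqref{eq:onedim}. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{se:prooflower}
We first describe a random covariance matrix used in both lower bounds. Let \(\Xi\) be a symmetric \(d\times d\) matrix with zero diagonal, whose entries \(\Xi_e\), indexed by the pairs \(e=\{a,b\}\), are independent uniform signs. Set \(V=I+\Xi/(16\sqrt d)\). For a unit vector \(u\), Hoeffding's inequality gives \(\Pr(|u^T\Xi u|>4\sqrt d)\le2e^{-4d}\). The unit sphere has a \(1/4\)-net with at most \(9^d\) points, and the operator norm of \(\Xi\) is at most twice the maximum of \(|u^T\Xi u|\) over this net. So, with probability at least \(1-2e^{-d}\), the operator norm is at most \(8\sqrt d\), which is the same as saying that \(V\) is admissible. On the other inputs, we stop an algorithm as soon as it would exceed one of its resource bounds.

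For \(x\in\R^d\), let \(y(x)=(\sin x_1,\dots,\sin x_d)^T\) and \(g(x)=y(x)^T\Xi\,y(x)\). For \(y\in\R^d\) and \(e=\{a,b\}\), write \(y_e=y_ay_b\). If \(V\) is admissible and \(X\sim N(0,V)\), then
\begin{equation}\label{eq:sin}
\E(\sin X_a\sin X_b)=\exp(-1)\sinh V_{ab}.
\end{equation}
Consequently, for admissible \(V\) and \(d\ge4\),
\begin{equation}\label{eq:g}
\E(g(X))\ge\frac{d(d-1)}{16\exp(1)\sqrt d}\ge2^{-6}d^{3/2},\qquad|g|\le8d^{3/2}.
\end{equation}
Any linear combination of the \(y_e\) is affine in each coordinate of \(y\). It thus attains its extrema over \([-1,1]^d\) on \(\{\pm1\}^d\).

We now show that \(T>2^{-22}d^2\) or \(N>d\). Suppose not, and let \(h=(g-2^{-7}d^{3/2})^+\). For admissible \(V\), it follows from \eqref{eq:g} that \(m\ge2^{-7}d^{3/2}\) and \(\Sigma\le8d^{3/2}\). Run the algorithm while answering \(0\) to every evaluation of the function, and let \(\mathcal R\) be the set of pairs that it reads. For a fixed \(y\in\{\pm1\}^d\), the sum \(\sum_{e\in\mathcal R}\Xi_ey_e\) is the final value of a martingale with at most \(T\) increments, each equal to \(\pm1\). By Azuma's inequality and a union bound,
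\begin{equation*}
\Pr\Bigl(\max_{y\in[-1,1]^d}\sum_{e\in\mathcal R}\Xi_ey_e\ge2^{-9}d^{3/2}\Bigr)\le2^d\exp(-8d).
\end{equation*}
Given the seed and the entries read, the evaluation points are fixed and the other entries are independent uniform signs. For each evaluation point \(x\), Hoeffding's inequality gives
\begin{equation*}
\Pr\Bigl(\sum_{e\notin\mathcal R}\Xi_e\,y(x)_e\ge2^{-9}d^{3/2}\Bigr)\le\exp(-2^{-18}d).
\end{equation*}
Recall that \(g(x)=2\sum_e\Xi_e\,y(x)_e\) and \(N\le d\). So, for large \(d\), with probability at least \(1/2\), the matrix \(V\) is admissible and \(h\) vanishes at all the evaluation points. On this event the algorithm gives the same output for \(h\) and for \(-h\), and the average of the two squared errors is at least \(m^2\ge2^{-14}d^3\). Thus \(2^{-15}d^3\le64\epsilon^2d^3\le2^{-16}d^3\), a contradiction. We conclude that \(T+dN\ge2^{-22}d^2\).

The bound on \(N\) is the classical argument of \citet{Bakhvalov}. Clearly \(N\ge1\). Let \(V=I\), split \(\R^d\) into \(2N\) sets of equal probability, and let \(h\) be an independent uniform sign on each set. Then \(\Sigma\le1\). At least \(N\) of the signs are never observed, and so the conditional variance of \(m\) given the observations is at least \(N/(2N)^2\). Hence \(N\ge1/(4\epsilon^2)\). Together with the previous bound, this proves the theorem. \qed

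\section{Proof of Theorem~\ref{th:tradeoff}}
We keep the notation of Appendix~\ref{se:prooflower}. Expectations are over \(\Xi\) and the seed, and \(o(1)\) refers to \(d\to\infty\). Let \(\tau=\lfloor2^{-22}d^2\rfloor\). Cut the computation into \(L=\max(1,\lceil T/\tau\rceil)\) consecutive segments with at most \(\tau\) reads each, the cuts being made just before a read. Since \(L=O((T+d^2)/d^2)\), it is enough to prove that \(LS=\Omega(d\min(d,\epsilon^{-2}))\). We may therefore assume that \(L\le d^2\).

Let \(\bar w_\ell\) be the total weight written during segment \(\ell\). Let \(M_\ell\) be the sum of \(w_j\,y(x_j)y(x_j)^T\) over the pairs written during that segment, and set \(M=\sum_\ell M_\ell\). If \(V\) is admissible, the guarantee for \(h=1\) shows that \(\sum_\ell\bar w_\ell=1\) almost surely. We discard the output of any segment with \(\bar w_\ell>1\). This changes nothing for admissible \(V\), and makes the quantities below polynomially bounded in \(d\). Inadmissible matrices thus contribute \(o(1)\) to each expectation.

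Apply the guarantee to \(h=g\), and use \eqref{eq:g} and \(\epsilon\le2^{-11}\). This gives
\begin{equation}\label{eq:signal}
\E(\tr(\Xi M))\ge3\cdot2^{-8}d^{3/2}-o(1).
\end{equation}
Next, apply it to \(h(x)=\sin x_a\sin x_b\). This function has variance at most \(1\) and, by \eqref{eq:sin}, its mean is at most \(|V_{ab}|\) in absolute value. Since \(\|V\|_F^2\le2d\), we get \(\E(\|M\|_F^2)\le2\epsilon^2d^2+5d\) for large \(d\). The weights are non-negative, so each \(M_\ell\) is positive semi-definite and \(\tr(M_\ell M_{\ell'})\ge0\). Therefore
\begin{equation}\label{eq:energy}
\sum_\ell\E(\|M_\ell\|_F^2)\le2\epsilon^2d^2+5d.
\end{equation}

We now bound the left-hand side of \eqref{eq:signal} from above. Fix the seed and a segment \(\ell\), and let \(\sigma\) be the state of the memory when the segment starts. List the pairs as \(e_1,\dots,e_Q\), where \(Q=d(d-1)/2\). The list begins with the distinct pairs read in the segment, in the order of their first read, and continues with the other pairs in lexicographic order. Let \(\mathcal F_i\) be generated by \(\sigma\) and \(\Xi_{e_1},\dots,\Xi_{e_i}\). Then \(e_i\) is \(\mathcal F_{i-1}\)-measurable and \(M_\ell\) is \(\mathcal F_\tau\)-measurable. Set \(b_{\ell,i}=\E(\Xi_{e_i}\mid\mathcal F_{i-1})\).

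The entropy of \(\Xi\) given \(\sigma\) is at least \(Q-S\) bits. By Pinsker's inequality, a random sign with mean \(b\) has entropy at most \(1-b^2/2\) bits. The chain rule for entropy thus gives
\begin{equation}\label{eq:entropy}
\sum_{i=1}^Q\E(b_{\ell,i}^2)\le2S.
\end{equation}
Consider the decomposition
\begin{equation*}
\tr(\Xi M_\ell)=2\sum_{i=1}^Qb_{\ell,i}(M_\ell)_{e_i}+2\sum_{i\le\tau}(\Xi_{e_i}-b_{\ell,i})(M_\ell)_{e_i}+2\sum_{i>\tau}(\Xi_{e_i}-b_{\ell,i})(M_\ell)_{e_i}.
\end{equation*}
The third term has mean \(0\), because \(M_\ell\) is \(\mathcal F_\tau\)-measurable. By the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:entropy}, the sum over \(\ell\) of the first terms has expectation at most \(2\sqrt{LS(2\epsilon^2d^2+5d)}\). The second term is at most \(2\bar w_\ell\Delta\), where
\begin{equation*}
\Delta=\max_\ell\max_{y\in\{\pm1\}^d}\Bigl|\sum_{i\le\tau}(\Xi_{e_i}-b_{\ell,i})\,y_{e_i}\Bigr|
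\end{equation*}
and each segment uses its own list \((e_i)\). For fixed \(\ell\) and \(y\), the inner sum is a martingale. Conditionally on the past, each of its increments lies in an interval of length \(2\). By Hoeffding's lemma, the sum is sub-Gaussian with variance parameter \(\tau\). Hence, for large \(d\),
\begin{equation*}
\E(\Delta)\le\sqrt{2\tau\ln(2^{d+1}L)}\le\sqrt{2\tau d}\le2^{-10}d^{3/2}.
\end{equation*}
As \(\sum_\ell\bar w_\ell=1\) for admissible \(V\), we obtain
\begin{equation*}
\E(\tr(\Xi M))\le2\sqrt{LS(2\epsilon^2d^2+5d)}+2^{-9}d^{3/2}+o(1).
\end{equation*}
Comparing with \eqref{eq:signal} shows that \(LS(2\epsilon^2d^2+5d)\ge2^{-16}d^3\) for large \(d\). Thus \(LS=\Omega(d\min(d,\epsilon^{-2}))\). \qed

\begin{thebibliography}{99}
\small
\bibitem[Ailon and Chazelle(2009)]{AilonChazelle}
Ailon, N. and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM Journal on Computing} 39, 302--322.

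\bibitem[Axler et~al.(2001)]{ABR}
Axler, S., Bourdon, P. and Ramey, W. (2001). \emph{Harmonic Function Theory}, 2nd edn. Springer.

\bibitem[Bakhvalov(1959)]{Bakhvalov}
Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{Journal of Complexity} 31 (2015), 502--516.

\bibitem[Baur and Strassen(1983)]{BaurStrassen}
Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. \emph{Theoretical Computer Science} 22, 317--330.

\bibitem[Borodin and Cook(1982)]{BorodinCook}
Borodin, A. and Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing} 11, 287--297.

\bibitem[Chewi et~al.(2024)]{Chewi}
Chewi, S., de~Dios~Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. \emph{Journal of the ACM} 71.

\bibitem[Chow and Saad(2014)]{ChowSaad}
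Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. \emph{SIAM Journal on Scientific Computing} 36, A588--A608.

\bibitem[Cook and Stefanski(1994)]{CookStefanski}
Cook, J.~R. and Stefanski, L.~A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1314--1328.

\bibitem[Coppersmith(1982)]{Coppersmith}
Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. \emph{SIAM Journal on Computing} 11, 467--471.

\bibitem[Dick et~al.(2021)]{DGM}
Dick, J., Goda, T. and Murata, H. (2021). Toeplitz Monte Carlo. \emph{Statistics and Computing} 31. arXiv:2003.03915.

\bibitem[Dick et~al.(2015)]{DKLS}
Dick, J., Kuo, F.~Y., Le~Gia, Q.~T. and Schwab, C. (2015). Fast QMC matrix-vector multiplication. \emph{SIAM Journal on Scientific Computing} 37, A1436--A1450.

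\bibitem[Fixman(1986)]{Fixman}
Fixman, M. (1986). Construction of Langevin forces in the simulation of hydrodynamic interaction. \emph{Macromolecules} 19, 1204--1207.

\bibitem[Golub and Van~Loan(2013)]{GVL}
Golub, G.~H. and Van~Loan, C.~F. (2013). \emph{Matrix Computations}, 4th edn. Johns Hopkins University Press.

\bibitem[Hu(2000)]{Hu}
Hu, L.~Y. (2000). Gradual deformation and iterative calibration of Gaussian-related stochastic models. \emph{Mathematical Geology} 32, 87--108.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kahal\'e(2019)]{K19}
Kahal\'e, N. (2019). Efficient simulation of high dimensional Gaussian vectors. \emph{Mathematics of Operations Research} 44, 58--73. arXiv:1702.08738.

\bibitem[Kahal\'e(2022)]{K22}
Kahal\'e, N. (2022). Unbiased time-average estimators for Markov chains. arXiv:2209.09581.

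\bibitem[Kahal\'e(2023)]{K23}
Kahal\'e, N. (2023). Simulating Gaussian vectors via randomized dimension reduction and PCA. arXiv:2304.07377.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{github.com/openai/math}.

\bibitem[Owen(1992)]{Owen}
Owen, A.~B. (1992). Orthogonal arrays for computer experiments, integration and visualization. \emph{Statistica Sinica} 2, 439--452.

\bibitem[Trefethen(2013)]{Trefethen}
Trefethen, L.~N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Vaikuntanathan and Zamir(2025)]{VZ}
Vaikuntanathan, V. and Zamir, O. (2025). Improving algorithmic efficiency using cryptography. arXiv:2502.13065.

\bibitem[Wallace(1996)]{Wallace}
Wallace, C.~S. (1996). Fast pseudorandom generators for normal and exponential variates. \emph{ACM Transactions on Mathematical Software} 22, 119--127.

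\bibitem[Williams(2018)]{Williams}
Williams, R.~R. (2018). Faster all-pairs shortest paths via circuit complexity. \emph{SIAM Journal on Computing} 47, 1965--1985.

\bibitem[Zhou and Suzuki(2026)]{ZS}
Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.
\end{thebibliography}
\end{document}
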